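# Fitting Each Leaf Once: The Exact Convergence Exponent of a Purely Random Planted Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random planted forest assigns a value to a leaf once, when the leaf is created. Its convergence theory concerns a version that refits a whole component after every split. We ask whether this matters, and answer the question for additive models with uniformly drawn splits. The convergence exponent is determined by the variance $\lambda\in(0,1]$ of the smallest additive principal component of the design. With one tree per coordinate, the optimal rate $n^{-2/5}$ is replaced by $n^{-2\lambda/(4\lambda+1)}$, which is slower unless the covariates are pairwise independent. Regrowing the tree from the retained root repairs the loss, and exactly $\lceil 1/\lambda\rceil$ plantings are needed. Rates are stated up to factors $n^{o(1)}$. The upper bounds hold for all smooth positive design densities, and the matching lower bounds for generic ones. We also show, for every interaction bound, that no data-independent splitting rule of logarithmic depth has a positive bias exponent valid for all designs.

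## 1 Introduction

Additive models owe much of their appeal to the fact that a sum of smooth univariate functions can be estimated at the univariate rate (Stone, 1985). Under the usual conditions, dependence between the covariates affects constants but not the exponent. Ordinary regression trees cannot exploit additivity (Tan, Agarwal and Yu, 2022). The random planted forest (rpf) of Hiabu, Mammen and Meyer (2020) was designed to do so. It lets a leaf depend on at most $r$ coordinates, and it keeps a leaf available after splitting it in a new coordinate. In particular, the root can be split any number of times. We mostly consider $r=1$ and the following class.

**Condition 1.** The regression function belongs to the class $\mathcal M$ of functions $m(x)=m_\emptyset+\sum_{k=1}^d m_k(x_k)$ on $[0,1]^d$ with $|m_\emptyset|\le1$ and $\|m_k\|_{C^2}\le 1$.

Since its leaves overlap, rpf works with residuals. When a leaf is split, the average residual in each new leaf is added to the fit there, and nothing else changes. The theory of Hiabu et al., which gives the rate $n^{-2/5}$ up to logarithms for $r=1$, uses a different update: after each split, all leaves of the component are refitted. It also allows only one tree per component. Their supplement regards the first modification as harmless on the basis of simulations, and the second as a mathematical convenience. We ask which rate results if each leaf is fitted only once, and what is gained by splitting the root again.

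The answer involves the quantity
$$\lambda=\inf_{g_1,\dots,g_d}\frac{\operatorname{Var}\sum_k g_k(X_k)}{\sum_k\operatorname{Var}g_k(X_k)},\tag{1}$$
which Donnell, Buja and Stuetzle (1994) studied as a diagnostic for concurvity. One has $\lambda\le1$, with equality exactly when the covariates are pairwise independent. For $d=2$, $1-\lambda$ is the maximal correlation.

Here is a heuristic. If $S$ split points are drawn uniformly, the leaf containing a given point is split about $2\log S$ times. The tree therefore carries out only logarithmically many sweeps of backfitting. Each sweep shrinks the slowest direction by a factor of about $e^{-\lambda}$, which leaves an error of order $S^{-2\lambda}$. This error is systematic and survives averaging over trees. For $\lambda<1$ it exceeds the usual forest bias $S^{-2}$.

Our partitions are those of Genuer (2012). For such partitions and for Mondrian partitions, trees of leaf averages have first order bias, while forests have second order bias away from the boundary (Arlot and Genuer, 2014; Mourtada, Gaïffas and Scornet, 2020). These exponents do not depend on the design. The same is true of backfitting run to convergence (Buja, Hastie and Tibshirani, 1989; Mammen, Linton and Nielsen, 1999). The greedy tree sums of Tan et al. (2022) use the same update as rpf, but their risk bounds assume oracle access to the tree structures. Mahler (2026) compares averaging with a joint ridge refit for independent covariates, where the effect studied here is absent. We know of no earlier tree ensemble whose exponent has been identified with an eigenvalue of the design.

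Related effects are known in other fields. Iterating while a grid is being refined is the idea of cascadic multigrid (Bornemann and Deuflhard, 1996). Exponents that depend on an eigenvalue are familiar from stochastic approximation with step sizes $c/t$ (Chung, 1954), and our proof reduces the tree to a recursion of this kind. The errors in the reduction are controlled by backwards analysis in the sense of Seidel (1993).

In summary, the update rule of rpf changes the rate under arbitrarily weak dependence, and the retained root compensates for this at a price that can be computed exactly. As in the existing theory, our splits do not use the responses. We make no claim about splits chosen by the CART criterion.

## 2 Purely Random Planted Forests

### 2.1 Notation on Trees

Let $\Omega=\{1,\dots,d\}\times[0,1]$, equipped with Lebesgue measure $|\cdot|$. We identify a leaf $\{x:x_k\in I\}$ with the interval $I$ in the $k$th copy of $[0,1]$. Each complete copy represents the root.

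### 2.2 Setup

We observe $Y_i=m(X_i)+\varepsilon_i$ for $i=1,\dots,n$. The $X_i$ are i.i.d. with law $P$, and $d\geq 2$ is fixed. The algorithm has three parameters: the number $S$ of split points, the number $J$ of plantings and the number $V$ of trees.

### 2.3 Calculating a Split

A split divides a leaf into two new leaves. On each of them, the average of the current residuals is added to the fit. Nothing is added on a leaf without observations. This is Algorithm 1 of Hiabu et al. The *population algorithm* uses conditional expectations in place of averages.

### 2.4 Planted Trees and Forests

Draw $\omega_1,\omega_2,\dots$ independently and uniformly from $\Omega$, independently of the data. A *planting* starts from the root. In steps $t=1,\dots,S$ it splits, at $\omega_t$, its current leaf $I_t$ containing $\omega_t$. It thus grows one tree per coordinate.

The tree estimator starts from the fit zero and carries out $J$ plantings in succession, all with the same points $\omega_1,\dots,\omega_S$. Each planting works on the residuals of the previous one. The result obeys Rules (a)–(c) of Hiabu et al. and has $JS$ splits. The forest estimator $\widehat m$ is the average of $V$ tree estimators with independent split points.

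## 3 Theoretical properties

### 3.1 Main results

We use two further conditions.

**Condition 2.** $P$ has a density $p$ on $[0,1]^d$ that is bounded away from zero. Its univariate marginals are uniform, and its bivariate marginal densities $p_{kj}$ belong to $C^2([0,1]^2)$.

Other continuous marginals reduce to this case if split points are drawn from the marginal laws and smoothness is measured on the quantile scale. Condition 2 implies $\lambda\ge\inf p>0$. Every $\lambda\in(0,1]$ occurs, for example for $p(x_1,x_2)=1+2\sum_{j\ge1}(1-\lambda)^j\cos 2\pi j(x_1-x_2)$.

**Condition 3.** The errors are i.i.d. and independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$.

Define
$$\mathcal R=\sup_{m\in\mathcal M}E\|\widehat m-m\|_{L_1(P)},\qquad \beta_{\rm tree}=\min(2J\lambda,1),\qquad \beta_{\rm forest}=\min(2J\lambda,2).$$

**Theorem 3.1.** *Assume Conditions 1–3 and fix $J\ge1$ and $\eta>0$. There is a constant $C$ such that for all $S\le n$,*
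$$\mathcal R\le Cn^{\eta}\big(S^{-\beta}+(S/n)^{1/2}\big),$$
*where $\beta=\beta_{\rm tree}$ if $V=1$ and $\beta=\beta_{\rm forest}$ if $V\ge n$.*

To state the converse, we join $p$ to the independent design by $p_\theta=\theta p+1-\theta$. For this design, (1) equals $\lambda_\theta=1-\theta(1-\lambda)$.

**Theorem 3.2.** *Assume Conditions 1–3. For all but countably many $\theta\in(0,1]$, the following holds under the design $p_\theta$, with $\lambda_\theta$ in place of $\lambda$. For every $J\ge1$ and $\eta,\nu>0$ there is $c>0$ such that for large $n$ and all $S\le n^{1-\nu}$,*
$$\mathcal R\ge cn^{-\eta}\big(S^{-\beta}+(S/n)^{1/2}\big),$$
*where $\beta=\beta_{\rm tree}$ if $V=1$ and $\beta=\beta_{\rm forest}$ for arbitrary $V$.*

We do not know whether exceptional values of $\theta$ exist. For all other values, the best choice of $S$ in this range gives $\mathcal R=n^{-\beta/(2\beta+1)+o(1)}$. This has three consequences.

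* With one planting, the forest has rate $n^{-2\lambda/(4\lambda+1)}$. It reaches the minimax rate $n^{-2/5}$ (Stone, 1982) only under pairwise independence.
* If $J\lambda\le1/2$, a forest has the same exponent as a single tree.
* The forest has the minimax exponent if and only if $J\ge1/\lambda$. The partitions are the same for every $J$, so the loss is due to the update alone.

A planting updates $O(n\log S)$ residuals in expectation, compared with $nS$ for a direct implementation of the complete refit.

The last result shows that the dependence on the design is not peculiar to uniform splits or to $r=1$. A function satisfies BI($r$) if it is a sum of functions of at most $r$ coordinates each.

**Theorem 3.3.** *Let $r\ge1$, $d=2r$ and $0<\delta<1/8$. There are a smooth BI($r$) function $m$ with $|m|\le2$ and a line segment of smooth densities with values in $[\delta,2]$ that have the following property. Consider a planted tree with interaction bound $r$ whose splits have any law not depending on the data or the design. Suppose that the volumes of the split leaves satisfy $E\exp(2\sum_{t\le S}|I_t|)\le e^{2W}$. Then, for at least one of the densities, the population fit $F$ satisfies*
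$$\|m-EF\|_{L_1(P)}\ge c\,\delta\exp(-C\sqrt\delta\,W),$$
*with absolute constants $c,C>0$.*

For a bounded number of trees per leaf type, each of depth $O(\log n)$, one can take $W=O(\log n)$. The worst-case bias exponent over the segment is then $O(\sqrt\delta)$. We do not determine the exact exponent for $r\ge2$, or for plantings with fresh split points.

### 3.2 Proof of Theorem 3.1

We first study the population algorithm. For later use we work with $p_\theta$ and allow complex $\theta$ with $\operatorname{Re}\theta>0$. Theorem 3.1 needs only $\theta=1$. Constants $C$ vary from line to line and are locally uniform in $\theta$. We write $X\prec x$ if
$$(E|X|^\mu)^{1/\mu}\le C_{\mu,\eta}S^\eta x\quad\text{for all }\mu\ge1,\ \eta>0,$$
uniformly in indices up to $S$. Put $\ell=\log(S+2)$ and $a_+=\max(a,0)$.

A function $g$ on $\Omega$ is a vector $(g_1,\dots,g_d)$. Put $g^+(x)=\sum_kg_k(x_k)$ and $\langle f,g\rangle=\int_\Omega fg$. Call $g$ *centred* if every $g_k$ has integral zero, and *flat* if every $g_k$ is constant. Let $\mathcal N$ be the space of flat $g$ with $g^+=0$, and let $\|g\|_+$ be the $L_1$ distance of $g$ from $\mathcal N$. Then $\|g^+\|_{L_1(P)}\le\|g\|_+$. Define
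$$(Lg)_k(x)=\sum_{j\ne k}\int(p_{kj}(x,y)-1)g_j(y)\,dy,\qquad (Kg)_k=\sum_{j\neq k}\int g_j+\theta(Lg)_k,\qquad A=\mathrm{Id}+K.$$
The operator $L$ is compact and self-adjoint on $L_2(\Omega)$. It vanishes on flat functions and maps into centred $C^2$ functions. By (1), the bottom of its spectrum is $-\kappa$, where $\kappa=1-\lambda$. Put
$$\gamma=2(1-\theta\kappa).$$
For $\theta\in(0,1]$ we have $\gamma=2\lambda_\theta$ and $(Ag)_k(x)=E[g^+(X)\mid X_k=x]$ under $p_\theta$.

Let $H_t$ average a function over the leaves present after step $t$. The first $t$ steps of a planting turn the residual $g^+$ into $e_t^+$, where
$$e_0=g,\qquad e_t=e_{t-1}-1_{I_t}H_tAe_{t-1}.\tag{2}$$
Write $e_t=T_tg$, $T=T_S$, $Q=\mathrm{Id}-H_S$ and $Z=T-Q$. The first step maps flat functions into $\mathcal N$, and every step fixes $\mathcal N$. It therefore suffices to study centred $g$.

Let $h_t(x)$ be the length of the leaf containing $x$ after step $t$, and let $h_t=\max_x h_t(x)$. Let $\|\psi\|_*$ be the supremum norm plus the Lipschitz constant of $\psi$. We use two weak norms,
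$$\|f\|_w=\sup_{\|\psi\|_*\le1}|\langle f,\psi\rangle|,\qquad \|f\|_\flat=\sup_{I\text{ interval}}\Big|\int_If\Big|.$$
Integration by parts gives $\|\psi f\|_\flat\le\|\psi\|_*\|f\|_\flat$, and hence $\|f\|_w\le d\|f\|_\flat$. Condition 2 gives $\|Kf\|_*\le C\|f\|_w$. If $f$ is supported on disjoint intervals of length at most $h$ and has mean zero on each, then $\|f\|_w\le h\|f\|_1$.

A leaf created in step $s$ has *date* $s-1$, and the root has date $0$. Let $b_t$ be the date of $I_t$. For $1\le s\le t$, let $U_{s,t}$ be the union of the leaves that are present both after step $s$ and after step $t$. Put
$$w_{s,t}=\frac{s(s+1)}{t(t+1)},\qquad D_{s,t}=\|1_{U_{s,t}}-w_{s,t}\|_\flat+h_t^2,\qquad D_{0,t}=h_t^2.$$
The influence of the other components on a given one is $u_t=Ke_t$. We compare it with a weighted average of its past values,
$$\bar u_t=u_t-\sum_{s=1}^tw_{s,t}(u_s-u_{s-1}).$$
The errors in this comparison are $\xi_t=e_t+\bar u_t$ and $\zeta_t=\xi_t-(\mathrm{Id}-H_t)g$. Finally, put
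$$q_t=\|u_t-\bar u_t\|_\infty+\operatorname{dist}_\infty(\bar u_t,\mathcal N),\qquad v_0=\|g\|_\flat,\qquad v_t=\|e_t-e_{t-1}\|_w,\qquad v_t^*=\sum_{s=0}^tv_s.$$
Note that $\|u_s-u_{s-1}\|_*\le Cv_s$, $\|u_t\|_*\le Cv_t^*$ and $q_0\le Cv_0$.

**Lemma 3.4.** *For centred $g$, $t\ge1$ and $a<\operatorname{Re}\gamma$,*
$$e_t=(\mathrm{Id}-H_t)g-H_tu_t+\sum_{s=1}^t1_{U_{s,t}}H_t(u_s-u_{s-1}),\tag{3}$$
$$\bar u_{t+1}=\Big(\mathrm{Id}-\frac{2A}{t+2}\Big)\bar u_t+\frac{2}{t+2}K\xi_t,\tag{4}$$
$$\|\zeta_t\|_\flat\le C\sum_{s=0}^tD_{s,t}v_s,\tag{5}$$
$$q_t\le C\Big(t^{-a}v_0+\|\xi_t\|_w+\sum_{s=1}^{t-1}(s/t)^a\frac{\|\xi_s\|_w}{s}\Big),\tag{6}$$
$$v_t\le\|(H_t-H_{t-1})g\|_w+C|I_t|^3v^*_{t-1}+C|I_t|\Big(q_{t-1}+q_{b_t}+\sum_{j=b_t}^{t-1}\frac{q_j}{j+1}\Big),\tag{7}$$
$$v_t^*\le v_0\Lambda_t,\qquad\text{where }\Lambda_t=\prod_{s=1}^t(1+C|I_s|).\tag{8}$$

**Proof.** Write $f_I$ for the mean of $f$ on $I$. The function $g-e_t$ is constant on each leaf. By (2), a leaf $I$ with date $b$ therefore satisfies
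$$e_t=g-(g+u_b)_I\quad\text{on }I\tag{9}$$
as long as it exists. This also holds for the root, because $g$ and $u_0$ are centred. A leaf present after step $t$ lies in $U_{s,t}$ exactly when $b<s$. This gives (3).

The definition of $w_{s,t}$ yields
$$\bar u_{t+1}-\bar u_t=\frac2{t+2}(u_t-\bar u_t),\qquad t\ge0.\tag{10}$$
Applying $K$ to $e_t=\xi_t-\bar u_t$ gives $u_t-\bar u_t=K\xi_t-A\bar u_t$, and (4) follows.

By (3),
$$\zeta_t=(\mathrm{Id}-H_t)u_t+\sum_{s=1}^t(1_{U_{s,t}}H_t-w_{s,t})(u_s-u_{s-1}).$$
For any union $U$ of leaves, $\|1_U(\mathrm{Id}-H_t)\psi\|_\flat\le2h_t^2\|\psi\|_*$. This proves (5).

The operator $L$ is compact on $C(\Omega)$, with the same nonzero eigenvalues as on $L_2$. Hence the spectrum of $A$ on $C(\Omega)/\mathcal N$ lies in $\{d\}\cup(1+\theta\operatorname{spec}L)$, where real parts are at least $\operatorname{Re}\gamma/2$. For bounded $z$,
$$\Big|\prod_{j=s}^{t-1}\Big(1-\frac{2z}{j+2}\Big)\Big|\le C(s/t)^{2\operatorname{Re}z}.$$
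By Cauchy's formula on a contour close to the spectrum, the same product with $A$ in place of $z$ has norm at most $C(s/t)^a$ on $C(\Omega)/\mathcal N$. Solving (4) from $\bar u_1=Kg$ bounds $\operatorname{dist}_\infty(\bar u_t,\mathcal N)$. The identities $u_t-\bar u_t=K\xi_t-A\bar u_t$ and $A\mathcal N=0$ then give (6).

From (2) and (9),
$$e_{t-1}-e_t=(H_t-H_{t-1})(g+u_{t-1})+1_{I_t}(u_{t-1}-u_{b_t})_{I_t}.$$
The first term is supported on $I_t$ and has mean zero. Bounding the second by (10) gives (7). The same identity gives $v_t\le C|I_t|v^*_{t-1}$, and hence (8). $\square$

Let $\mathcal G_t$ be generated by the unordered set $\{\omega_1,\dots,\omega_t\}$ and the sequence $(\omega_s)_{s>t}$. These $\sigma$-fields decrease. Given $\mathcal G_t$, the first $t$ points arrive in uniformly random order. The variables $|U_{s,t}|$, $D_{s,t}$, $|I_t|1(b_t=s)$ and $|I_t|1(b_t\le s)$, the last two for $s<t$, are $\mathcal G_s$-measurable.

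**Lemma 3.5.**

*(i) For each $\mu\geq1$, $E[\Lambda_t^\mu\mid\mathcal G_t]\le(et)^{C_\mu}$.*

*(ii) There is an event $\mathcal E$, whose complement has probability $O(S^{-\mu})$ for every $\mu$, on which, for all $1\le s\le t\le S$,*
$$h_t\le 2\ell^2/t,\qquad |U_{s,t}|\le C\ell^2s/t,\qquad D_{s,t}\le C\ell^4\min(s/t,\,t^{-1/2}).$$

*(iii) $E[\,|U_{s,t}|+D_{s,t}\mid\mathcal G_t]\prec(s/t)^2$ and $E[\,|I_t|1(b_t=b)\mid\mathcal G_t]\prec(b+1)/t^3$.*

**Proof.** (i) The leaf $I_s$ is the union of the two leaves adjacent to $\omega_s$ after step $s$. Hence $|I_s|\le 2h_s$ and $E[|I_s|\mid\mathcal G_s]\le2d/s$. Moreover, $I_s$ is $\mathcal G_{s-1}$-measurable. Use $(1+C|I_s|)^\mu\le1+C_\mu|I_s|$ and condition successively on $\mathcal G_1,\dots,\mathcal G_t$.

(ii) An interval of length $\ell^2/t$ misses the first $t$ points with probability at most $e^{-\ell^2/d}$. A union bound gives the claim for $h_t$. Next, $|U_{s,t}|\le(s+d)h_t$ and $D_{s,t}\le|U_{s,t}|+w_{s,t}+h_t^2$.

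For the remaining bound, condition on $\mathcal G_t$. A leaf with two split points as endpoints lies in $U_{s,t}$ with probability $s(s-1)/(t(t-1))=w_{s,t}+O(1/t)$. At most $2d$ leaves are not of this kind. Thus, for a union $B$ of consecutive leaves, $|U_{s,t}\cap B|$ has conditional mean $w_{s,t}|B|+O(h_t+1/t)$. It changes by at most $4h_t$ when two points exchange their arrival times.

We use the inequality of Maurey (1979): if a function of a uniform permutation of $t$ objects changes by at most $\Delta$ under transpositions, it deviates from its mean by more than $x$ with probability at most $2\exp(-cx^2/(t\Delta^2))$. Take $x=\ell h_t\sqrt t$ and a union bound over $s,t,B$. Passing to arbitrary intervals adds at most $2h_t$.

(iii) A leaf with exactly one split point as an endpoint lies in $U_{s,t}$ with conditional probability $s/t$. A leaf with none has length one. Therefore
$$E[|U_{s,t}|\mid\mathcal G_t]\le d(s/t)^2+2dh_ts/t+dh_t^2,$$
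which proves the first claim.

Given $\mathcal G_{t-1}$, the probability of $b_t=b$ is at most $Cb/t^2$ if both endpoints of $I_t$ are split points, and at most $C/t$ if exactly one is. Given $\mathcal G_t$, the latter case has probability at most $2d/t$. If $I_t$ is the root, then $|I_t|=|I_t|^3\le8h_t^3$. Since $|I_t|\le2h_t\prec1/t$, the second claim follows. $\square$

The next two lemmas improve the crude bound (8) by passing repeatedly through (5)–(7). The first is uniform in $g$, which is needed for repeated plantings, but it reaches only the exponent one.

**Lemma 3.6.** *Let $a=\min(\operatorname{Re}\gamma,1)$. With a supremum over centred $g$ with $\|g\|_1\le1$ on each left side,*
$$q_t\prec t^{-a},\qquad\|\zeta_t\|_\flat+\|\xi_t\|_w\prec t^{-a-(1-a_+)/2},\qquad v_S^*\prec1+S^{-a},\qquad\|Zg\|_+\prec S^{-a}.$$

**Proof.** It suffices to treat each fixed $a<\min(\operatorname{Re}\gamma,1)$. Off $\mathcal E$, all quantities are at most $CS^C\Lambda_S$, so that event is negligible by Lemma 3.5.

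Fix $\mu$. For sufficiently negative $\alpha_0\le a$, the variable $\Lambda=\sup_tt^{\alpha_0}\Lambda_t\ge1$ has a finite $\mu$th moment. Write $x\lesssim y$ if $x\le C\Lambda\ell^Cy$ on $\mathcal E$ for all admissible $g$. By (8), the bound
$$\sum_{t\le s<2t,\ s\le S}v_s\lesssim t^{-\alpha},\qquad t\le S,\tag{11}$$
holds for $\alpha=\alpha_0$.

Suppose that it holds for some $\alpha\le a$. We have $\min(s/t,t^{-1/2})\le(s/t)^{\alpha_+}t^{-(1-\alpha_+)/2}$ and $\|(\mathrm{Id}-H_t)g\|_w\le2h_t$. Summing (5) over dyadic blocks and applying (6), we obtain
$$\|\zeta_t\|_\flat+\|\xi_t\|_w\lesssim t^{-\alpha-(1-\alpha_+)/2},\qquad q_t\lesssim t^{-\alpha'},\qquad\alpha'=\min\big(a,\alpha+(1-\alpha_+)/2\big).$$

Now sum (7) over $t\le s<2t$. If $I^-$ and $I^+$ are the children of $I_s$, then
$$\|(H_s-H_{s-1})g\|_w\le2|I^-||I^+||g_{I^-}-g_{I^+}|\le2\int|g(x)|\big(h_{s-1}(x)-h_s(x)\big)dx.$$
These terms telescope to at most $2h_{t-1}$. The second terms in (7) contribute $\lesssim t^{-2+(-\alpha)_+}\le t^{-\alpha'}$. The third terms contribute
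$$\lesssim t^{-1}\sum_{t\le s<2t}\big((b_s+1)^{-\alpha'}+t^{-\alpha'}\big)\le Ct^{-\alpha'},$$
because $\alpha'<1$ and at most $d+2$ leaves have the same date.

Thus (11) holds for $\alpha'$. After finitely many repetitions it holds for $a$, which gives the first three claims. The last follows from Lemma 3.5(ii), since (3) implies
$$\|Zg\|_+\le Cq_S+C\sum_{s=1}^S|U_{s,S}|v_s.\qquad\square\tag{12}$$

Beyond the exponent one, rare short leaves that are created early and never split again become important. Conditioning backwards in time separates their survival from the error that they store.

**Lemma 3.7.** *Let $a=\operatorname{Re}\gamma$. Uniformly over deterministic centred $g$ with $\|g\|_*\le1$,*
$$Eq_t\prec t^{-a},\qquad E\|\xi_t\|_w\prec t^{-a-(2-a_+)/4},\qquad E\|Zg\|_+\prec S^{-a}.$$

**Proof.** It suffices to treat each fixed $a<\operatorname{Re}\gamma\le2$. We use the following rule. Let $s\le t$ and $X,Y\ge0$, with $Y$ bounded and $\mathcal G_s$-measurable. If $E[X\mid\mathcal G_s]\prec x$ and $E[Y\mid\mathcal G_t]\prec y$, where $y\ge S^{-C}$, then $E[XY\mid\mathcal G_t]\prec xy$. Indeed, $X$ may be replaced by $E[X\mid\mathcal G_s]$, which exceeds $S^\eta x$ only with probability smaller than every power of $1/S$.

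By (8) and Lemma 3.5(i),
$$E[v_t\mid\mathcal G_t]\prec t^{-1-\alpha}\tag{13}$$
holds for some $\alpha\le a$. By Lemma 3.5(ii) and (iii),
$$E[D_{s,t}\mid\mathcal G_t]\prec\min\big((s/t)^2,t^{-1/2}\big)\le(s/t)^{\alpha_+}t^{-(2-\alpha_+)/4}.$$
Also $\|(\mathrm{Id}-H_t)g\|_w\le dh_t^2$. Applying the rule to (5) and then using (6), we get
$$E[\|\xi_t\|_w\mid\mathcal G_t]\prec t^{-\alpha-(2-\alpha_+)/4},\qquad E[q_t\mid\mathcal G_t]\prec t^{-\alpha'},\qquad\alpha'=\min\big(a,\alpha+(2-\alpha_+)/4\big).$$

The first term in (7) is at most $|I_t|^3$. In the last term write $q_{b_t}=\sum_bq_b1(b_t=b)$, and express the range of $j$ through $1(b_t\le j)$. The rule and Lemma 3.5(iii) give
$$E[v_t\mid\mathcal G_t]\prec t^{-3+(-\alpha)_+}+t^{-1-\alpha'}+t^{-3}\sum_{b<t}(b+1)^{1-\alpha'}\le Ct^{-1-\alpha'}.$$
So (13) holds for $\alpha'$, and after finitely many repetitions for $a$. The claim for $Z$ follows from (12) and the rule. $\square$

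We can now bound the bias. Since $Z$ maps into functions that are constant on the final leaves, $QZ=0$. Hence
$$T^J=Q+\sum_{i=1}^{J-1}Z^iQ+Z^J.\tag{14}$$
Since $Z$ maps flat functions into $\mathcal N$, Lemma 3.6 bounds its operator norm: $\|Z\|_+\prec S^{-\min(\operatorname{Re}\gamma,1)}$.

Let $g$ be centred with bounded $C^2$ norm, and suppose that $\mathrm{Id}+\theta L$ is invertible, as it is for $\theta\in(0,1]$. Put $f=Qg$ and $f'=(\mathrm{Id}+\theta L)^{-1}Kf$. Then $\|f'\|_1\le C\|f\|_w\le Ch_S^2$, and $H_tAf=H_tKf=H_tAf'$ for $t\le S$. Induction in (2) gives $Tf-f=Tf'-f'$, that is, $Zf=Zf'-H_Sf'$. Consequently
$$\|Z^iQg\|_+\prec S^{-2}\max(1,S^{-\operatorname{Re}\gamma})^i.\tag{15}$$
For $\theta=1$, we bound $Z^Jg$ by Lemma 3.7 if $J=1$ and by $\|Z\|_+^J$ if $J\ge2$. This yields
$$E\|T^Jg-Qg\|_+\prec S^{-\min(2J\lambda,2)}.\tag{16}$$

Clearly $\|Qg\|_\infty\prec1/S$. Moreover, $\|EQg\|_1\prec S^{-2}$, by the usual symmetry argument. Let $h=\ell^2/S$, and let $x$ be at distance at least $h$ from the boundary. Reflecting the split points in $[x-h,x+h]$ about $x$ preserves their law. Except with negligible probability, both halves of this interval contain a split point, and then the reflection also reflects the leaf of $x$. The linear term in a Taylor expansion cancels, so $|EQg(x)|\le Ch^2$. The remaining $x$ form a set of measure at most $2dh$.

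It remains to compare the sample with the population. The next lemma holds for every planted tree with fixed splits.

**Lemma 3.8.** *Let $\widehat F$ be the sample fit and $F$ the population fit. For a leaf $I$, let $\tau_I^2$ be the conditional second moment, given $X\in I$, of $Y$ minus the population fit just before $I$ is created. Then, for every measurable set $B$, with sums over all leaves created,*
$$E\int_B|\widehat F-F|\,dP\le4\Big(\sum_IP(I\cap B)\Big)^{1/2}\Big(\frac1n\sum_I\tau_I^2\Big)^{1/2}.$$

**Proof.** Let $\widehat c_I$ and $c_I$ be the amounts added on $I$ by the two algorithms. Let $\Delta_s=\widehat F_s-F_s$ be the difference of the fits after $s$ splits, and let $P_n$ and $\|\cdot\|_n$ be the empirical measure and its $L_2$ norm. For a nonempty leaf created in step $s$, let $z_I$ and $y_I$ be the sample means on $I$ of $Y-F_s(X)$ and $\Delta_{s-1}(X)$. Then $\widehat c_I-c_I=z_I-y_I$. By Pythagoras,
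$$\|\Delta_s\|_n^2=\|\Delta_{s-1}\|_n^2+\sum_{I\text{ created in step }s}P_n(I)(z_I^2-y_I^2).$$
Summing over $s$ gives $\sum P_n(I)y_I^2\le\sum P_n(I)z_I^2$. Since $Y-F_s(X)$ has conditional mean zero on $I$, we have $E[P_n(I)z_I^2]\le\tau_I^2/n$. Thus
$$E\sum_IP_n(I)(\widehat c_I-c_I)^2\le\frac4n\sum_I\tau_I^2.$$

The integral in the lemma is at most $\sum_I P(I\cap B)|\widehat c_I-c_I|$. For nonempty leaves, apply the Cauchy–Schwarz inequality with $E[1(P_n(I)>0)/P_n(I)]\le2/P(I)$. This gives the claimed bound with constant $\sqrt8$. A leaf is empty with probability at most $(nP(I))^{-1/2}$, and then $|\widehat c_I-c_I|=|c_I|\le\tau_I$. By the Cauchy–Schwarz inequality, empty leaves add at most one to the constant. $\square$

For $\theta\in(0,1]$, equation (9) and the bound on $v_S^*$ in Lemma 3.6 show that
$$M:=\max_{0\le t\le S}\|T_t\|_{L_\infty\to L_\infty}\prec1.$$
Hence $\tau_I^2\le\sigma^2+CM^{2J}$ for all $2JS$ leaves. Also $\sum_IP(I)=J\sum_t|I_t|\prec1$. Conditioning on the splits and applying Lemma 3.8 gives
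$$E\|\widehat F-F\|_{L_1(P)}\prec(S/n)^{1/2}.\tag{17}$$

Write $m$ as a constant plus $g^+$ with $g$ centred, so that $m-F=(T^Jg)^+$. The claim for a tree follows from (16), (17) and $\|Qg\|_\infty\prec1/S$. For the forest, (16) and the bound on $EQg$ give $\|m-EF\|_{L_1(P)}\prec S^{-\beta_{\rm forest}}$. Each population step acts on the residual as an orthogonal projection in $L_2(P)$. The average of $V$ independent copies of $F$ is therefore within $V^{-1/2}\|m\|_{L_2(P)}$ of $EF$ in expected norm. With (17) and $V\ge n$, this completes the proof. $\square$

### 3.3 Proof of Theorem 3.2

The main point is that the coefficient of $S^{-2J\lambda_\theta}$ in the bias is not zero. This coefficient depends on the first few splits, and we do not compute it. We show instead that it is holomorphic in $\theta$ and evaluate it at $\theta=1/\kappa$, where the algorithm stands still.

Suppose that $\kappa>0$. Let $\Pi$ be the orthogonal projection onto the finite-dimensional eigenspace of $L$ for $-\kappa$, and let $\varphi$ be a real unit vector in this space. It is centred and $C^2$. Define the entire function
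$$f_S(\theta)=S^{J\gamma}E\langle T^J\varphi,\varphi\rangle.$$

**Lemma 3.9.** *The functions $f_S$ converge locally uniformly on the half-plane $\{\theta:J\operatorname{Re}\gamma<2\}$. The limit has only isolated zeros.*

**Proof.** For centred $g$, put $\Psi_tg=-t^\gamma\Pi\bar u_t$. We have $2\Pi A=\gamma\Pi$ and $(t+1)^\gamma(1-\gamma/(t+2))=t^\gamma(1+O(t^{-2}))$. Thus (4) implies
$$\|\Psi_{t+1}g-\Psi_tg\|_1\le Ct^{\operatorname{Re}\gamma-2}q_t+Ct^{\operatorname{Re}\gamma-1}\|\xi_t\|_w.\tag{18}$$

Let $J=1$. Then $S^\gamma\Pi T\varphi=\Psi_S\varphi+S^\gamma\Pi\xi_S$. By Lemma 3.7, applied with $S=t$, the expectations in (18) are summable. By the same lemma, $S^\gamma\Pi\xi_S$ tends to zero in mean. Both statements are locally uniform in $\theta$, so $f_S$ converges.

Let $J\ge2$, so that $\operatorname{Re}\gamma<1$. The points at which $\mathrm{Id}+\theta L$ is not invertible are isolated. By the maximum principle, it suffices to prove uniform convergence on compact sets that avoid them. There, by (15) and $\|Q\varphi\|_w\prec S^{-2}$, only the term $Z^J$ of (14) contributes to the limit.

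Let $\Gamma$ subtract the mean of each component, and put $\widetilde Z=S^\gamma\Gamma Z$ on centred $L_1$ functions. Since $Z$ maps flat functions to flat functions,
$$S^{J\gamma}\langle Z^J\varphi,\varphi\rangle=\langle\widetilde Z^J\varphi,\varphi\rangle.$$
By Lemma 3.6, $\|\widetilde Z\|\prec1$. By Lemma 3.6 and (18), $\Psi_t$ converges to a random operator $\Psi$, and there is $\eta>0$ with
$$(E\|\Psi-\Psi_t\|^\mu)^{1/\mu}\le C_\mu t^{-\eta}\quad\text{for every }\mu.$$
In particular, $\|\Psi\|$ has all moments.

Next,
$$(\widetilde Z-\Psi_S)g=S^\gamma\Gamma\big(\zeta_S-(\mathrm{Id}-\Pi)\bar u_S\big).$$
On the kernel of $\Pi$, modulo $\mathcal N$, the real parts of the spectrum of $A$ are bounded below by a number larger than $\operatorname{Re}\gamma/2$. The proof of (6) therefore applies to $(\mathrm{Id}-\Pi)\bar u_S$ with some $a>\operatorname{Re}\gamma$. With Lemma 3.6, and after decreasing $\eta$, we obtain
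$$\sup_{g\text{ centred},\ \|g\|_1\le1}\|(\widetilde Z-\Psi)g\|_\flat\prec S^{-\eta}.$$

Hence $\|\Pi(\widetilde Z-\Psi)\|\prec S^{-\eta}$. By (8), $\|\Psi_sf\|_1\le Cs^{\operatorname{Re}\gamma}\Lambda_s\|f\|_\flat$. Writing $\Psi=(\Psi-\Psi_s)+\Psi_s$, we get
$$\big(E\|\Psi(\widetilde Z-\Psi)\|^J\big)^{1/J}\prec s^{-\eta}+s^CS^{-\eta}.$$
If $s$ is a small enough power of $S$, this is bounded by a negative power of $S$. Hölder's inequality now shows that
$$\Pi\widetilde Z^J-\Psi^J=\Pi(\widetilde Z-\Psi)\widetilde Z^{J-1}+\sum_{i=1}^{J-1}\Psi^i(\widetilde Z-\Psi)\widetilde Z^{J-1-i}$$
tends to zero in mean. Thus $f_S$ converges to $E\langle\Psi^J\varphi,\varphi\rangle$.

For every $J$, the limit is holomorphic. At $\theta=1/\kappa$ we have $\gamma=0$ and $A\varphi=0$. Hence $T\varphi=\varphi$ and $f_S(1/\kappa)=1$ for all $S$. The limit is therefore not identically zero. $\square$

The exceptional set in the theorem consists of the zeros of these limits for $J=1,2,\dots$. If $\kappa=0$, it is empty. Fix any other $\theta\in(0,1]$, and let $P$ have density $p_\theta$.

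*The bias.* Put $\mathcal B_S=\sup_{m\in\mathcal M}\|m-EF\|_{L_1(P)}$. We claim that
$$\mathcal B_S\ge cS^{-\min(2J\lambda_\theta,2)}\quad\text{for all }S.\tag{19}$$
The map $m\mapsto F$ has norm at most two and rank at most $S+1$ on $L_2(P)$, so its trace norm is at most $2(S+1)$. Among the orthonormal functions $\sqrt2\cos(\pi jx_1)$, $1\le j\le4(S+1)$, there is therefore one, say $m$, with $\int m\,EF\,dP\le1/2$. Multiplying it by $cS^{-2}$ places it in $\mathcal M$. Hence $\mathcal B_S\ge cS^{-2}$ for all $S$.

If $J\lambda_\theta<1$, we also use
$$\int(ET^J\varphi)^+\varphi^+\,dP=\langle ET^J\varphi,A\varphi\rangle=\lambda_\theta S^{-2J\lambda_\theta}f_S(\theta).$$
A multiple of $\varphi^+$ lies in $\mathcal M$, so Lemma 3.9 completes the proof of (19). By Jensen's inequality and (17), for any $V$,
$$\mathcal R\ge\mathcal B_S-Cn^\eta(S/n)^{1/2}.\tag{20}$$

For $V=1$, the fit is a step function of $x_1$ with at most $S+1$ pieces when the other coordinates are fixed. Taking $m(x)=x_1$ gives the further bound $\mathcal R\ge\inf p_\theta/(4(S+1))$.

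*The noise.* If $S$ is bounded, (19) and (20) prove the theorem. So let $S$ be large. Divide the cube along $x_1$ into $N=\lceil S^{1-\eta}\rceil$ slabs $B_j$ of equal width, where we may assume $\eta<1$. Write $\widehat m[y]$ for the estimator computed from responses $y$, and put
$$G=\sum_{j=1}^N\int_{B_j}\widehat m\big[(1_{B_j}(X_i))_i\big]\,dP.$$
We show that $G$ is close to one. View $1_{B_j}$ as a function on the first copy of $[0,1]$. By (14), Lemma 3.6 and $\|Q1_{B_j}\|_1\le2h_S$,
$$\sum_j\|T^J1_{B_j}\|_+\prec N/S+S^{-\min(2\lambda_\theta,1)}.$$

Every combination $\sum_j\pm1_{B_j}$ has supremum norm one. Hence, at each point and each stage, the squares of the $N$ population residuals sum to at most $(dM^J)^2$. Apply Lemma 3.8 with $B=B_j$, and then the Cauchy–Schwarz inequality in $j$. This gives
$$E|G-1|\prec N/S+S^{-\min(2\lambda_\theta,1)}+(S/n)^{1/2}.$$
Since $S\le n^{1-\nu}$, the right side is bounded by a negative power of $S$. With probability at least $1/2$, we therefore have $G\ge1/2$ and, by Chernoff's bound, at most $2n/N$ observations in each slab.

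The estimator is linear in the responses. So $\int_{B_j}\widehat m[y]\,dP=a_j^\top y$, where $a_j\in\mathbb R^n$ depends only on the covariates and the splits. On the event just described, $1/2\le(2n/N)^{1/2}\sum_j\|a_j\|_2$. Symmetrization and Khinchin's inequality give $E|a^\top\varepsilon|\ge 8^{-1/2}E|\varepsilon_1|\,\|a\|_2$ for fixed $a$. Taking $m=0$, we conclude that
$$\mathcal R\ge\sum_jE|a_j^\top\varepsilon|\ge c(N/n)^{1/2}\ge cn^{-\eta}(S/n)^{1/2}.$$
Together with (20), this gives $\mathcal B_S\le Cn^{2\eta}\mathcal R$. Since $\eta$ is arbitrary, the theorem follows. $\square$

### 3.4 Proof of Theorem 3.3

Choose a smooth $\chi:[0,1]\to[-1,1]$ with $\int\chi=0$ and $\kappa:=(\int\chi^2)^r=1/(1+\delta)$. For a set $u$ of coordinates, write $\chi_u(x)=\prod_{k\in u}\chi(x_k)$. Put
$$m=\chi_{\{1,\dots,r\}}-\chi_{\{r+1,\dots,2r\}},\qquad\psi=\chi_{\{1,\dots,2r\}},\qquad p_\theta=1+\theta\psi.$$
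The segment in the theorem is given by $\theta\in[1-2\delta,1-\delta]$.

Under every $p_\theta$, the probability of a leaf is its volume. The population residuals therefore satisfy
$$R_0=m,\qquad R_t=R_{t-1}-\pi_tR_{t-1}-\theta\pi_t(\psi R_{t-1}),$$
where $\pi_t$ is the orthogonal projection in $L_2(dx)$ onto the indicators of the two new leaves. We use this recursion for all complex $\theta$ and define the polynomial $f(\theta)=E\int R_Sm\,dx\big/\int m^2dx$.

Let $R$ satisfy BI($r$) and let $|u|=r$. In $\int\chi_uR\,dx_u$, only the component of $R$ that depends on all of $x_u$ survives. This integral is therefore a constant, of modulus at most $\|R\|_2$. Choosing $u$ disjoint from the coordinates of the new leaves gives $\|\pi_t(\psi R)\|_2^2\le|I_t|\|R\|_2^2$. Choosing $u=\{1,\dots,r\}$ and its complement gives
$$\int Rm\,p_\theta\,dx=(1-\theta\kappa)\int Rm\,dx.\tag{21}$$

We obtain three facts.

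* By Pythagoras, $\|R_t\|_2^2\le(1+|\theta|^2|I_t|)\|R_{t-1}\|_2^2$. So $|f|\le e^{2W}$ for $|\theta|\le2$.
* For $\theta\in[0,1]$, each step is a contraction in $L_2(p_\theta)$. So (21) and the Cauchy–Schwarz inequality give $|f(\theta)|\le1$.
* For $\theta=1+\delta$, (21) applied to indicators of leaves shows that $R_t=m$ for all $t$. So $f(1+\delta)=1$.

We use the two-constants theorem (Ransford, 1995, Section 4.3). If $|f|\le M_1$ on a part of the boundary of a bounded domain, and $|f|\le M_2$ on the rest, then
$$\log|f(z)|\le\omega\log M_1+(1-\omega)\log M_2,$$
where $\omega$ is the harmonic measure of that part seen from $z$.

Take first the disc $|\theta-1|<1$, slit along $[0,1]$. Seen from $|\theta-1|\le4\delta$, the circle has harmonic measure at most $C\sqrt\delta$, as a square root map onto a half-disc shows. Hence $\log|f|\le C\sqrt\delta\,W$ for $|\theta-1|\le4\delta$.

Now take this smaller disc, slit along $[1-2\delta,1-\delta]$. By scaling, the harmonic measure of the slit seen from $1+\delta$ is a positive absolute constant. Since $f(1+\delta)=1$, some $\theta$ on the slit has $|f(\theta)|\ge\exp(-C\sqrt\delta\,W)$. For this $\theta$, equation (21), $|m|\le2$ and $\int m^2dx=2\kappa$ give
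$$\|ER_S\|_{L_1(P)}\ge\kappa(1-\theta\kappa)|f(\theta)|\ge c\,\delta\exp(-C\sqrt\delta\,W).\qquad\square$$
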